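# Asymptotic laws for the optimal coding level of an infinitely wide cerebellum-like network

Claude

*Autonomous unpublished manuscript*

**Abstract** Simulations and approximate learning curves indicate that a random expansion, such as the cerebellar granule cell layer, should be sparsely active for quickly varying targets and densely active for slowly varying ones. Here we prove quantitative laws for this dependence. We study an infinitely wide threshold-polynomial expansion with at most half of its neurons active, trained without noise or regularization on Gaussian process targets of length scale $\gamma$. As $\gamma\to0$, with a sample size exceeding the minimum needed for learning by a polylogarithmic factor, the optimal coding level is $\exp(-(\beta_*+o(1))/\gamma^2)$. The constant $\beta_*$ is the unique minimizer of an explicit integral and tends to 6 as the input dimension grows. When first the sample size and then $\gamma$ tend to infinity, the optimum approaches $1/2$, at rate $\gamma^{-6/5}$ for rectified linear neurons. The proofs rest on eigenvalue asymptotics that are uniform over all positive thresholds. In the short length scale regime, we also show that a population with two thresholds outperforms every population with one.

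## Introduction

Classical theories of the cerebellum hold that granule cells should fire sparsely, so that similar inputs become easier to tell apart (*Marr, 1969; Albus, 1971; Babadi and Sompolinsky, 2014*). *Xie et al., 2023* found that this conclusion depends on the task. They treated the granule cell layer as a kernel and trained a linear readout on Gaussian process targets. The best fraction of active neurons, or coding level, increased with the length scale of the target.

Their explanation has two parts. The first is an integral formula for the kernel eigenvalues, with an upper estimate for the decay of the integrand at a fixed threshold. The second is an approximate learning curve (*Canatar et al., 2021; Simon et al., 2021*), which they evaluated numerically. This gives no formula for the optimum, and no proof that the true generalization error favors sparse codes at short length scales.

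We supply both in the regime of many training patterns. The main obstacle is that the optimal threshold grows with the frequencies of the target, so asymptotics at a fixed threshold cannot locate it. Bounds up to constant factors cannot locate it either, because the advantage of the optimal code turns out to be a constant factor. We therefore compute the spectrum to leading order uniformly in the threshold, and compare the true error across all thresholds.

## Results

We use the model of *Xie et al., 2023*. Inputs lie on the unit sphere in $\mathbb R^D$, $D\ge2$. A neuron with weights $\mathbf J\sim\mathcal N(0,\mathbf I)$ and threshold $\theta\ge0$ has activity $(\mathbf J\cdot\mathbf x-\theta)_+^p$, where $p\ge0$ is an integer. Rectified linear neurons have $p=1$ and binary neurons have $p=0$. The coding level is $f=\Pr(\mathcal N(0,1)>\theta)\in(0,1/2]$. We write

$$d=D-1,\qquad m=D/2+p,$$

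and assume $m>1$, which excludes only binary neurons with $D=2$. The layer is infinitely wide.

The target $F$ is a centered Gaussian process with covariance $\exp(-\|\mathbf x-\mathbf x'\|^2/2\gamma^2)$. The readout is fitted by minimum-norm least squares to $P$ noiseless examples. We write $\mathrm{Error}(\theta)$ for the squared error averaged over targets, training sets and test patterns. Training and test patterns may have different, nonuniform densities, each bounded between positive constants (see Methods). An optimal threshold $\theta^*$ is any minimizer of the error over $[0,\infty)$, and $f^*$ is its coding level.

### Optimal coding level follows two asymptotic laws

Our condition on the sample size is

$$P\to\infty,\qquad P\gamma^{d}/(\log P)^{3m+1}\to\infty. \tag{1}$$

Apart from the logarithm, this is the scale at which learning becomes possible, since $\mathrm{Error}(\theta)\ge1-CP\gamma^d$ for every $\theta$ (Appendix, section 3.3). Define

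$$G(s)=\frac{s^m}{\Gamma(m)}\int_0^1\frac{e^{-su}u^{m-1}}{\sqrt{1-u}}\,du,\qquad \Psi(\beta)=\mathbb E\big[G(Q/\beta)^{-2}\big], \tag{2}$$

where $Q$ is chi-squared with $d+4m$ degrees of freedom.

**Theorem 1.** *The function $\Psi$ has a unique minimizer $\beta_*=\beta_*(D,p)$ in $(0,\infty)$, and $0<\Psi(\beta_*)<1$.*

*(a) If $\gamma\to0$ and (1) holds, then*

$$\gamma^2\log(1/f^*)\to\beta_*,\qquad \frac{\mathrm{Error}(\theta^*)}{\mathrm{Error}(\theta)}\to\Psi(\beta_*)\quad\text{for each fixed }\theta>0 .$$

*(b) As $D\to\infty$ with $p$ fixed, $\beta_*\to6$ and $\Psi(\beta_*)\to0$.*

*(c) Let $f^*_\gamma$ be any limit point of $f^*$ as $P\to\infty$ with $\gamma$ fixed. As $\gamma\to\infty$,*

$$\tfrac12-f^*_\gamma\sim b\,\gamma^{-2(p+2)/5},$$

*where $b=b(D,p)>0$ is given in (A17). For $D=3$ and $p=1$, $b=(72/(5\pi^2))^{1/5}$.*

None of these constants depends on the training or test density.

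### The kernel spectrum has a dense and a sparse regime

Let $\lambda_k(\theta)$ be the kernel eigenvalue at frequency $k$, and put $\bar k=k+1$. Define $q_k$ and $\ell_k$ by

$$\lambda_k(\theta)=A\,e^{-\theta^2/2}\,\bar k^{-2m}q_k(\theta),\qquad \ell_k=\frac{\bar k^{2m}}{q_k},\qquad A=\frac{2^{D+p-3}(p!)^2\,\Gamma(D/2)\Gamma(m)}{\pi^2}. \tag{3}$$

Let $\mathcal S=\{p+2,p+4,\dots\}$. These are the frequencies whose eigenvalues vanish at $\theta=0$. Let $R$ have the chi distribution with $2m$ degrees of freedom, and set

$$H_\pm(z)=1\pm\mathbb E\cos(2z/R).$$

**Theorem 2.** *With constants depending only on $D$ and $p$:*

*(a) For all $k\ge0$ and $\theta>0$,*
$$\ell_k\asymp(\bar k+\theta)^{2m}+\mathbb 1[k\in\mathcal S]\;\bar k^{2m-2}/\theta^2 .$$

*(b) For all $k\ge0$ and $\theta>0$, $|q_k(\theta)-1|\le C(\theta+1/\theta)/\bar k$.*

*(c) As $k\to\infty$, uniformly over all $\theta>0$,*
$$q_k(\theta)=(1+o(1))\,G(2k^2/\theta^2)\,H_\pm(k\theta),$$
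*with the minus sign when $k\in\mathcal S$ and the plus sign otherwise.*

The factor $H_\pm$ describes dense codes, with $\theta$ of order $1/k$, in which even and odd frequencies split. The factor $G$ describes sparse codes, with $\theta$ of order $k$.

### An overshoot in the spectrum explains the sparse optimum

Let $\pi_k$ be the fraction of the target variance at frequency $k$, and let

$$\Phi_\gamma(\theta)=\sum_k\pi_k\,\ell_k(\theta)^2. \tag{4}$$

**Proposition 3.** *Suppose that $\gamma$ stays bounded and (1) holds. There are numbers $U_P>0$, independent of $\theta$ and $\gamma$, such that for each fixed $C_1$,*

$$\mathrm{Error}(\theta)=(1+o(1))\,U_P^2\,\Phi_\gamma(\theta)\quad\text{uniformly for}\quad\theta+1/\theta\le C_1(\log P)^{m/d}/\gamma .$$

*For large $P$ an optimal threshold exists, and all optimal thresholds lie in this window if $C_1$ is large enough. They satisfy $\Phi_\gamma(\theta^*)=(1+o(1))\min_\theta\Phi_\gamma(\theta)$.*

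A threshold is thus useful when it makes $q_k$ large at the frequencies of the target. Every fixed positive threshold gives $q_k\to1$. The function $G$ starts at zero and tends to one, but it approaches one from above:

$$G(s)=1+\frac{m}{2s}+O(s^{-2}),\qquad s\to\infty. \tag{5}$$

A sparse code therefore enhances a band of frequencies of order $\theta$, at the expense of lower ones. The best choice places this band on the frequencies of the target, which are of order $1/\gamma$. Since $\log(1/f)\sim\theta^2/2$, this leads to the law in Theorem 1(a).

### Two thresholds outperform one

*Xie et al., 2023* left heterogeneous thresholds as an open direction. At short length scales, a small densely active subpopulation restores the low frequencies that the sparse code neglects.

**Theorem 4.** *Let $\gamma\to0$ with (1). There is a layer in which a suitable fraction of neurons has threshold $1$, and the rest have threshold $\sqrt{2\beta_*}/\gamma$, whose error divided by $\mathrm{Error}(\theta^*)$ converges to a limit strictly below one.*

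## Discussion

### Relationship to earlier work

Kernels with a constant threshold were also studied by *Cho and Saul, 2011* and *Chun and Lee, 2023*. The latter, like *Dorrell and Latham, 2026* in their work on connectivity, assess generalization through approximate learning curves. The decay exponent $2m$ is known for zero or mean-zero thresholds (*Bach, 2017; Bietti and Bach, 2021; Holzmüller and Schölpple, 2025*). *Xie et al., 2023* gave the corresponding upper estimate for $p=1$ at a fixed nonzero threshold. Our calculation starts from their polar decomposition and the integration by parts used by Bach. The contribution of Theorem 2 is the two-sided bound and the leading term, both uniform in the threshold.

Our upper bound on the error uses the rate-doubling argument of *Schaback, 1999* (see also *Sloan and Kaarnioja, 2023*), and our lower bound uses standard bump functions. Saturation at the doubled rate is studied by *Long et al., 2024* and *Wenzel, 2026*. On lattices, Fourier analysis gives exact errors for a misspecified kernel (*Stein, 1999; Zaytsev et al., 2018*). The form of (4) is also what Equation 4 of *Xie et al., 2023* predicts at large $P$.

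The closest rigorous comparison of target and kernel scales that we know is by *Sanz-Alonso, 2026*, for Matérn kernels and quasi-uniform designs on a torus. It determines worst-case errors up to constants, and shows that every kernel length scale at least as long as the target's attains the optimal order. Theorem 1 locates an optimum within such a plateau. The overshoot (5) that produces it is absent from the Matérn spectrum, whose analog of $G$ is $(s/(1+s))^m$.

### Assumptions and limitations

Width is taken to infinity first. A finite layer needs many more than $1/f^*$ neurons to realize the optimum in Theorem 1(a), so at very short length scales the number of neurons will limit sparsity. We do not treat label noise, coding levels above $1/2$, or small samples such as the $P=30$ used in many simulations of *Xie et al., 2023*. Parts (b) and (c) of Theorem 1 concern iterated limits.

### Implications for cerebellum-like circuits

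In the regime of Theorem 1(a), any fixed coding level below $1/2$ costs only a constant factor in error. By part (b), this factor diverges with the dimension of the inputs. Within the model, the pressure toward sparse activity is thus limited for low-dimensional tasks and strong for high-dimensional ones. This supports the contrast that *Xie et al., 2023* drew between motor control and odor categorization.

## Methods

### Network and readout

The kernel is $K(\mathbf x,\mathbf x')=\mathbb E[(\mathbf J\cdot\mathbf x-\theta)_+^p(\mathbf J\cdot\mathbf x'-\theta)_+^p]$. For a training set $X$, the prediction is $\hat F=K(\cdot,X)K(X,X)^+F(X)$, where $+$ denotes the pseudoinverse. The readout has no separate bias.

### Performance metric

Training patterns are i.i.d. and independent of the target. The training and test densities are fixed. We write $\mathcal E_X$ for the mean of $(F(\mathbf x)-\hat F(\mathbf x))^2$ over the target and an independent test pattern, so that $\mathrm{Error}=\mathbb E\,\mathcal E_X$. The process has unit variance, and individual targets are not rescaled.

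### Notation

Integrals, eigenvalues and the norm $\|\cdot\|$ refer to the uniform probability measure on the sphere. The projection of $v$ onto harmonics of frequency $k$ is $v_k=\Pi_kv$. The Sobolev space $H^s$ has inner product $\langle u,v\rangle_s=\sum_k\bar k^{2s}\langle u_k,v_k\rangle$. Constants $c,C>0$ may depend on $D$, $p$, the density bounds and an upper bound for $\gamma$, but not otherwise on $k,\theta,\gamma,P$ or $X$. We abbreviate $\tau=\theta+1/\theta$ and $\omega_k=k+D/2-1$.

## References

- **Albus JS.** 1971. A theory of cerebellar function. *Math Biosci* 10:25–61.
- **Arcangéli R**, López de Silanes MC, Torrens JJ. 2007. An extension of a bound for functions in Sobolev spaces, with applications to (m,s)-spline interpolation and smoothing. *Numer Math* 107:181–211.
- **Babadi B**, Sompolinsky H. 2014. Sparseness and expansion in sensory representations. *Neuron* 83:1213–1226.
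- **Bach F.** 2017. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18:1–53.
- **Bietti A**, Bach F. 2021. Deep equals shallow for ReLU networks in kernel regimes. arXiv:2009.14397.
- **Canatar A**, Bordelon B, Pehlevan C. 2021. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nat Commun* 12:2914.
- **Cho Y**, Saul LK. 2011. Analysis and extension of arc-cosine kernels for large margin classification. arXiv:1112.3712.
- **Chun C**, Lee DD. 2023. Sparsity-depth tradeoff in infinitely wide deep neural networks. arXiv:2305.10550.
- **DLMF.** *NIST Digital Library of Mathematical Functions.*
- **Dorrell W**, Latham PE. 2026. Mapping connectomic structure to function(s) in cerebellar-like networks using kernel regression. arXiv:2601.09320.
- **Holzmüller D**, Schölpple M. 2025. Beyond ReLU: how activations affect neural kernels and random wide networks. arXiv:2506.22429.
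- **Le Gia QT**, Sloan IH, Wendland H. 2010. Multiscale analysis in Sobolev spaces on the sphere. *SIAM J Numer Anal* 48:2065–2090.
- **Long J**, Peng X, Wu L. 2024. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718.
- **Marr D.** 1969. A theory of cerebellar cortex. *J Physiol* 202:437–470.
- **Narcowich FJ**, Ward JD, Wendland H. 2005. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math Comp* 74:743–763.
- **Pólya G**, Szegő G. 1976. *Problems and Theorems in Analysis II.* Springer.
- **Sanz-Alonso D.** 2026. Non-asymptotic analysis of Matérn regression: the roles of target and kernel lengthscales. arXiv:2608.22553.
- **Schaback R.** 1999. Improved error bounds for scattered data interpolation by radial basis functions. *Math Comp* 68:201–216.
- **Simon JB**, Dickens M, DeWeese MR. 2021. A theory of the inductive bias and generalization of kernel regression and wide neural networks. arXiv:2110.03922.
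- **Sloan IH**, Kaarnioja V. 2023. Doubling the rate: improved error bounds for orthogonal projection with application to interpolation. arXiv:2308.06052.
- **Stein ML.** 1999. *Interpolation of Spatial Data.* Springer.
- **Szegő G.** 1975. *Orthogonal Polynomials*, 4th ed. AMS.
- **Wenzel T.** 2026. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.
- **Xie M**, Muscinelli SP, Harris KD, Litwin-Kumar A. 2023. Task-dependent optimal representations for cerebellar learning. *eLife* 12:e82914.
- **Zaytsev A**, Romanenkova E, Ermilov D. 2018. Interpolation error of misspecified Gaussian process regression. arXiv:1803.09479.

## Appendix 1

### 1 Kernel eigenvalues at every threshold

#### 1.1 An integral representation

Fix $k$ and put

$$T_\mu(t)={}_2F_1\big(\mu+\tfrac12-\omega_k,\ \mu+\tfrac12+\omega_k;\ \mu+1;\ \tfrac{1-t}2\big).$$

For $\mu_0=(D-3)/2$, this is the ultraspherical polynomial of frequency $k$, normalized to equal one at $t=1$. Conditioning on $r=\|\mathbf J\|$ and applying the Funk–Hecke formula gives $\lambda_k=\mathbb E\,a_k(r)^2$, where

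$$a_k(r)=\frac{\Gamma(D/2)}{\sqrt\pi\,\Gamma(d/2)}\int_{-1}^1(rt-\theta)_+^p\,T_{\mu_0}(t)(1-t^2)^{\mu_0}dt .$$

This vanishes for $r\le\theta$. For $r>\theta$, write $\theta=r\cos\alpha$. By DLMF 15.5.9, for $\mu>-1$,

$$\int_x^1(1-t^2)^\mu T_\mu(t)\,dt=\frac{(1-x^2)^{\mu+1}T_{\mu+1}(x)}{2(\mu+1)} .$$

Applying this $p+1$ times, with Cauchy's formula for repeated integration, gives

$$a_k(r)=\frac{p!\,\Gamma(D/2)}{2^{p+1}\sqrt\pi\,\Gamma(m+\frac12)}\;r^p\sin^{2m-1}\!\alpha\;T_{m-1/2}(\cos\alpha).$$

Now substitute $R=r\sin\alpha$ in the average over $r$. We have $r^2=R^2+\theta^2$ and $r^{2m-1}\sin^{2m-2}\!\alpha\,dr=R^{2m-1}dR$. Collecting constants, we obtain (3) with

$$q_k(\theta)=\mathbb E\,V_k(\alpha)^2,\qquad\alpha=\arctan(R/\theta), \tag{A1}$$

$$V_k(\alpha)=\kappa\,(\bar k\sin\alpha)^m\,T_{m-1/2}(\cos\alpha),\qquad\kappa=\frac{\sqrt{2\pi}}{2^m\Gamma(m+\frac12)} .$$

At $\theta=0$ we set $\alpha=\pi/2$. Note that $\mathbb ER^{-2}<\infty$, because $m>1$.

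#### 1.2 Properties of $V_k$

The hypergeometric equation becomes

$$V_k''+\big(\omega_k^2-m(m-1)/\sin^2\alpha\big)V_k=0. \tag{A2}$$

Gauss's second summation theorem (DLMF 15.4.28) gives

$$T_{m-1/2}(0)=\frac{\sqrt\pi\,\Gamma(m+\frac12)}{\Gamma(\frac{p+2-k}2)\,\Gamma(\frac{k+D+p}2)} .$$

Thus $V_k(\pi/2)=0$ exactly when $k\in\mathcal S$. In that case $V_k'(\pi/2)\ne0$, by uniqueness for (A2).

For $k>p$, $T_{m-1/2}$ is the Gegenbauer polynomial of index $m$ and degree $k-p-1$, normalized at $t=1$. It is therefore bounded by one on $[-1,1]$. We use two classical results (*Szegő, 1975*, Theorems 8.21.13 and 8.1.1). The first gives

$$|V_k(\alpha)|\le C,\qquad V_k(\alpha)=\sqrt2\cos(\omega_k\alpha-m\pi/2)+O\big(1/(\bar k\alpha)\big) \tag{A3}$$

for large $k$ and $1/\bar k\le\alpha\le\pi/2$. Since $|V_k(\alpha)|\le C(\bar k\alpha)^m$, (A3) extends to all $k\ge0$ and $0<\alpha\le\pi/2$. The second is the Mehler–Heine formula: as $k\to\infty$, uniformly for bounded $z$,

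$$T_{m-1/2}(\cos(z/k))\to \mathcal J(z):=\Gamma(m+\tfrac12)(2/z)^{m-1/2}J_{m-1/2}(z). \tag{A4}$$

#### 1.3 Proof of Theorem 2

*Part (b).* By (A3) and $1/\alpha\le1+\theta/R$,

$$q_k=1+\mathbb E\cos(2\omega_k\alpha-m\pi)+O((1+\theta)/\bar k).$$

If $\varrho$ is the density of $R$, the density of $\alpha$ is $\varrho(R)(\theta+R^2/\theta)$, evaluated at $R=\theta\tan\alpha$. It vanishes at both endpoints and has total variation at most $C\tau$. Integration by parts bounds the cosine term by $C\tau/\bar k$ for $k\ge1$. For $k=0$ the claim follows from $q_0\le C$.

*Part (c).* Watson's lemma gives (5), and the Riemann–Lebesgue lemma gives $H_\pm(z)\to1$ as $z\to\infty$. It suffices to check the claim along sequences $(k,\theta)$ with $k\to\infty$, the parity of $k$ fixed, and both $k/\theta$ and $k\theta$ convergent in $[0,\infty]$. If both limits are infinite, part (b) applies.

Suppose that $k/\theta\to x<\infty$. Then $\theta\to\infty$ and $H_\pm(k\theta)\to1$. Also $k\alpha\to xR$ and $\theta\sin\alpha\to R$, with $\theta\sin\alpha\le R$. By (A4) and dominated convergence,

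$$\frac{q_k}{(k/\theta)^{2m}}\to\kappa^2\,\mathbb E\big[R^{2m}\mathcal J(xR)^2\big]=\frac{2^m\sqrt\pi}{\Gamma(m+\frac12)}\,{}_1F_1(m;m+\tfrac12;-2x^2).$$

For the equality, integrate $\mathcal J(z)^2={}_1F_2(m;m+\frac12,2m;-z^2)$ term by term, using $\mathbb ER^{2m+2j}=2^{m+j}\Gamma(2m+j)/\Gamma(m)$ and the duplication formula. The series converges absolutely. By Euler's integral for ${}_1F_1$, the result is $G(2x^2)/x^{2m}$, which extends to a positive continuous function on $[0,\infty)$. This proves the claim in this case.

Suppose instead that $k\theta\to y<\infty$, so that $G(2k^2/\theta^2)\to1$. Put $v_k(z)=V_k(\pi/2-z/\omega_k)$. In (A1), this function is evaluated at $z=\omega_k\arctan(\theta/R)$, which satisfies $z/(k\theta)\to1/R$ and $z/(k\theta)\le C/R$.

- If $k\notin\mathcal S$, (A3) gives $v_k^2\to2\cos^2$ locally uniformly. Hence $q_k\to H_+(y)>0$.
- If $k\in\mathcal S$, then $v_k(0)=0$ and, with suitable signs, $\pm v_k\to\sqrt2\sin$ locally uniformly. By (A2) the second derivatives are locally bounded, so the first derivatives converge too. Hence $v_k(z)^2/z^2$ converges locally uniformly to $2\sin^2z/z^2$, and it is uniformly bounded. Dominated convergence gives $q_k/(k\theta)^2\to H_-(y)/y^2$. This limit is positive and continuous in $y$, with value $2\mathbb ER^{-2}$ at zero.

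*Part (a).* The preceding limits show that $G(s)\asymp\min(1,s)^m$, $H_+\asymp1$ and $H_-(z)\asymp\min(1,z)^2$. For large $k$, part (c) therefore gives

$$\ell_k\asymp(\bar k+\theta)^{2m}\big(1+\mathbb 1[k\in\mathcal S](\bar k\theta)^{-2}\big).$$

Considering $\theta\le1$ and $\theta\ge1$ separately shows that this is equivalent to (a).

For each of the finitely many remaining $k$, (A1) is positive and continuous on $(0,\infty)$, and $\theta^{2m}q_k$ has a positive limit at infinity. As $\theta\to0$, $q_k\to V_k(\pi/2)^2>0$ if $k\notin\mathcal S$, while

$$q_k/\theta^2\to V_k'(\pi/2)^2\,\mathbb ER^{-2}>0\qquad(k\in\mathcal S). \tag{A5}$$

This proves (a). ∎

### 2 Spectrum of the targets

Let $N(D,k)\sim2k^{d-1}/\Gamma(d)$ be the number of harmonics of frequency $k$. The Gegenbauer expansion of the covariance $e^{(t-1)/\gamma^2}$, $t=\mathbf x\cdot\mathbf x'$, gives

$$\pi_k=N(D,k)\,\Gamma(D/2)\,(2\gamma^2)^{D/2-1}e^{-1/\gamma^2}I_{\omega_k}(\gamma^{-2}). \tag{A6}$$

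The components $F_k$ are independent isotropic fields of variance $\pi_k$, and $\sum\pi_k=1$.

By Schläfli's integral (DLMF 10.32.4), as $x\to\infty$,

$$e^{-x}I_\omega(x)=\frac1\pi\int_0^\pi e^{-x(1-\cos s)}\cos(\omega s)\,ds+O(e^{-2x}).$$

Rescaling $s$ by $\sqrt x$ shows that $\sqrt{2\pi x}\,e^{-x}I_\omega(x)\to e^{-z^2/2}$ when $\omega/\sqrt x\to z$. Thus, as $\gamma\to0$, $\pi_k/\gamma$ converges to the chi density with $d$ degrees of freedom at $z=\gamma k$, locally uniformly in $z>0$. Under the law $(\pi_k)$, the variable $\gamma k$ therefore converges in distribution to a chi variable $\zeta$. The parity of $k$ converges jointly to an independent fair coin.

For bounded $\gamma$ and every $j\ge0$,

$$\sum_k\pi_k(1+\gamma k)^j\le C_j,\qquad\sum_{k\in\mathcal S,\ k\ge1/\gamma}\pi_k\ge c. \tag{A7}$$

For the first bound, use the variable $s=(1-t)/\gamma^2$. The covariance is $e^{-s}$, and the Laplacian satisfies $\gamma^2\Delta=s(2-\gamma^2s)\partial_s^2+d(1-\gamma^2s)\partial_s$. For integer $j$,

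$$\sum_k\pi_k[\gamma^2k(k+d-1)]^j=(-\gamma^2\Delta)^je^{-s}\big|_{s=0}$$

is a polynomial in $\gamma^2$, hence bounded. The second bound follows from the limit law for small $\gamma$, and otherwise from positivity and continuity in (A6).

Define

$$\Omega(x,\theta)=(x+\theta)^{2m}+x^{2m-2}/\theta^2 .$$

It increases in $x$, and $\Omega(tx,\theta)\le t^{2m}\Omega(x,\theta)$ for $t\ge1$. Theorem 2(a) and (A7) give, for all $\theta>0$,

$$\ell_k\le C\,\Omega(1/\gamma,\theta)(1+\gamma k)^{2m},\qquad\Phi_\gamma(\theta)\asymp\Omega(1/\gamma,\theta)^2. \tag{A8}$$

In particular, $\Phi_\gamma$ is continuous and diverges at $0$ and $\infty$. Writing $\Phi=\Phi_\gamma(\theta)$, we also have

$$\ell_k\ge c\bar k^{2m},\qquad|\ell_k-\bar k^{2m}|\le C(\tau\bar k^{2m-1}+\tau^{2m}),\qquad\sum_k\pi_k\ell_k^2(1+\gamma k)^{2m+2}\le C\Phi. \tag{A9}$$

The first bound is part of Theorem 2(a), and the third follows from (A7) and (A8). For the second, note that $\ell_k\le C(\bar k+\tau)^{2m}$. This suffices when $\bar k\le\tau$. Otherwise use $|\ell_k-\bar k^{2m}|=\ell_k|1-q_k|$ and Theorem 2(b).

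### 3 Calculation of the true error

#### 3.1 The residual

Let $\mathcal Z$ be the space of functions in $H^m$ that vanish on $X$. Call $X$ *$h$-dense* if every point of the sphere is within distance $h$ of it. We use the zeros lemma (*Narcowich et al., 2005; Arcangéli et al., 2007*; for the sphere, *Le Gia et al., 2010*). It states that if $m>d/2$ and $X$ is $h$-dense with $h$ small enough, then

$$\|v\|_s\le Ch^{m-s}\|v\|_m\qquad(v\in\mathcal Z,\ 0\le s\le m). \tag{A10}$$

For $\theta>0$, let $L$ multiply frequency $k$ by $\ell_k$. By (A9), the reproducing kernel Hilbert space is $H^m$, with inner product proportional to $\langle Lu,v\rangle$. The residual $e=F-\hat F$ is the orthogonal projection of $F$ onto $\mathcal Z$ in this inner product.

Put $g=LF$. This field is almost surely smooth. Its components $g_j$ are independent with variances $\sigma_j^2=\pi_j\ell_j^2$, so $\mathbb E\,g(\mathbf x)^2=\Phi$ at every point. We compare $e$ with a function $u\in\mathcal Z$ that depends on $X$ alone. The two are characterized by

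$$\langle Le,v\rangle=\langle g,v\rangle,\qquad\langle u,v\rangle_m=\textstyle\int v\qquad(v\in\mathcal Z). \tag{A11}$$

Taking $v=e$ and $v=u$ gives $\|e\|\le C\|g\|$ and $\|u\|\le1$ for every $X$. When $X$ is $h$-dense, (A10) improves these bounds to

$$\|e\|_m\le Ch^m\|g\|,\qquad\|u\|_m\le Ch^m,\qquad\mathcal E_X\le Ch^{4m}\Phi. \tag{A12}$$

We will use three facts about the product of $g$ with a deterministic function $v$.

1. $\Pi_k(g_jv_l)=0$ unless $|k-l|\le j$. Indeed, a harmonic is orthogonal to all polynomials of lower degree.
2. For fixed $k$, the terms $\Pi_k(g_jv_l)$ with distinct pairs $(j,l)$ are orthogonal under $\mathbb E\langle\cdot,\cdot\rangle$. For distinct $j$ this follows from independence. For equal $j$, the inner product is $\iint B(\mathbf x\cdot\mathbf x')v_l(\mathbf x)v_{l'}(\mathbf x')$, where $B$ is the kernel of $\Pi_k$ times the covariance of $g_j$. This vanishes for $l\ne l'$ by Funk–Hecke.
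3. $\sum_k\mathbb E\|\Pi_k(g_jv_l)\|^2=\sigma_j^2\|v_l\|^2$.

#### 3.2 The leading term

Let $U_X$ be the $L^2$ norm of $u$ under the test density. Suppose that $X$ is $h$-dense, with $h$ small, $h\le\gamma$ and $\tau h\le1$. We claim that

$$\big|\sqrt{\mathcal E_X}-U_X\sqrt\Phi\big|\le Ch^{2m+1}(\tau+1/\gamma)\sqrt\Phi. \tag{A13}$$

The mean square of $gu$ under the test density is $U_X^2\Phi$. It therefore suffices to bound $r=e-gu\in\mathcal Z$.

For $v\in\mathcal Z$ we have $gv\in\mathcal Z$, so $\langle Le,v\rangle=\langle u,gv\rangle_m$ by (A11). Hence

$$\langle r,v\rangle_m=\big(\langle e,v\rangle_m-\langle Le,v\rangle\big)-\sum_k\langle w_k,v_k\rangle,\qquad w_k=\sum_{j,l}(\bar k^{2m}-\bar l^{2m})\,\Pi_k(g_ju_l).$$

By (A9) and (A10), the term in parentheses is at most $C\tau h\|e\|_m\|v\|_m$ in absolute value.

Put $s_k=\bar k+1/h$ and $W^2=\sum_ks_k^{-2m}\|w_k\|^2$. On $\mathcal Z$, (A10) gives $\sum s_k^{2m}\|v_k\|^2\le C\|v\|_m^2$. The remaining term is therefore at most $CW\|v\|_m$.

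If $|k-l|\le j$, then $\max(s_k,s_l)\le(1+jh)\min(s_k,s_l)$, and so

$$|\bar k^{2m}-\bar l^{2m}|\le2m\,jh\,\max(s_k,s_l)^{2m}\le2m\,jh\,(1+jh)^ms_k^ms_l^m .$$

Facts 1–3, followed by (A9) and (A12), give

$$\mathbb EW^2\le C\sum_j\sigma_j^2(jh)^2(1+jh)^{2m}\sum_ls_l^{2m}\|u_l\|^2\le C(h/\gamma)^2\,h^{2m}\,\Phi .$$

Taking $v=r$ yields $\|r\|\le Ch^m\|r\|_m\le Ch^m(\tau h\|e\|_m+W)$. Together with (A12), this proves (A13).

#### 3.3 Lower bounds for every training set

Let $n=P^{1/d}$. Choose $2P$ disjoint caps of radius $c/n$. At least $P$ of them miss $X$. Placing a smooth nonnegative bump of height one in each of these gives $\psi\in\mathcal Z$ with $\int\psi\ge c$ and $\|\psi\|_s\le Cn^s$ for $0\le s\le m$. The norm bound follows by scaling at integer orders and by interpolation between them. Since $\int\psi=\langle u,\psi\rangle_m$,

$$U_X\ge c\textstyle\int u=c\|u\|_m^2\ge cn^{-2m}. \tag{A14}$$

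Now let $n\gamma\ge1$. For $k\le j+l$, Theorem 2(a) gives

$$\ell_k\le C\,\Omega(n,\theta)(1+j/n)^{2m}(1+\bar l/n)^{2m}.$$

Facts 1–3 and (A9) then give $\mathbb E\langle L(g\psi),g\psi\rangle\le C\,\Omega(n,\theta)\Phi$. From (A11),

$$\mathbb E\langle Le,g\psi\rangle=\Phi\textstyle\int\psi\ge c\Phi,\qquad\mathbb E\langle Le,e\rangle=\mathbb E\langle g,e\rangle\le C\sqrt{\Phi\,\mathcal E_X}.$$

The Cauchy–Schwarz inequality for the form $\mathbb E\langle L\cdot,\cdot\rangle$ yields

$$\mathcal E_X\ge c\,\Phi_\gamma(\theta)/\Omega(n,\theta)^2\qquad\text{for all }\theta>0. \tag{A15}$$

The bound quoted after (1) is simpler. Under the test density, the covariance operator of $F$ has trace one and, by Schur's test, norm at most $C\gamma^d$. The prediction lies in a space of dimension at most $P$ that does not depend on $F$. Hence $\mathcal E_X\ge1-CP\gamma^d$.

#### 3.4 Proof of Proposition 3

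Put $\rho=C_0(\log P)^{1/d}$, $h=\rho/n$ and $\varepsilon=\rho^{3m+1}/(n\gamma)$. Condition (1) says that $\varepsilon\to0$. A union bound over an $h/2$-net shows that $X$ fails to be $h$-dense with probability at most $Ch^{-d}e^{-cPh^d}$. This is at most $Ch^{4m+2}$ if $C_0$ is large. On the failure event we still have $\mathcal E_X\le C\Phi$ and $U_X\le C$.

Set $U_P^2=\mathbb EU_X^2$. Minkowski's inequality, (A13) and (A14) give, for $\tau h\le1$,

$$\left|\frac{\sqrt{\mathrm{Error}(\theta)}}{U_P\sqrt\Phi}-1\right|\le C\rho^{2m}h(\tau+1/\gamma).$$

This is $O(\varepsilon)$ when $\tau=O(\rho^m/\gamma)$, which proves the first assertion. Up to this point the multipliers $\ell_k$ have entered only through (A9).

Next, (A8) and (A12) give $\mathrm{Error}(1/\gamma)\le C(h/\gamma)^{4m}\to0$. At $\theta=0$ the prediction has no component at frequencies in $\mathcal S$, so $\mathrm{Error}(0)\ge c$ by (A7). If $\theta>0$ and $\mathrm{Error}(\theta)\le\mathrm{Error}(1/\gamma)$, then (A8) and (A15) imply

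$$\frac{(1+\gamma\theta)^{2m}+(\gamma/\theta)^2}{(1+\theta/n)^{2m}+(n\theta)^{-2}}\le C\rho^{2m}.$$

For $\theta\notin[1/n,n]$ the left side is at least $c(n\gamma)^2$. This is impossible, since $n\gamma/\rho^m\to\infty$. For $\theta\in[1/n,n]$ the denominator is bounded, and we obtain $\tau\le C\rho^m/\gamma$.

On this compact window, $\mathcal E_X$ is continuous in $\theta$ and bounded by $C\Phi$. The error is therefore continuous and attains its minimum. By (A8), the window also contains the minimizers of $\Phi_\gamma$ when its constant is large enough. The last assertion now follows from the first. ∎

### 4 Location of the optimum

This section proves Theorem 1.

#### 4.1 The function $\Psi$

By (5) and $G(s)\asymp\min(1,s)^m$,

$$|G(s)^{-2}-1|\le C(s^{-1}+s^{-2m}).$$

The variable $Q/2$ has a gamma law of shape $\nu=2m+d/2$, so $\mathbb EQ^{-2m}<\infty$. Dominated convergence shows that $\Psi$ is continuous and that

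$$\Psi(\beta)=1-m\beta\,\mathbb EQ^{-1}+o(\beta)\qquad(\beta\to0).$$

We set $\Psi(0)=1$. Fatou's lemma gives $\Psi(\beta)\to\infty$ as $\beta\to\infty$. Thus $\Psi$ attains a minimum in $(0,\infty)$, with value in $(0,1)$.

For uniqueness we use Laguerre's rule of signs (*Pólya and Szegő, 1976*, Part V, Problem 80). Inside its interval of convergence, a nonzero Laplace transform has no more real zeros, counted with multiplicity, than the transformed function has sign changes. For any $a>0$,

$$G(s)-a=\frac{s^m}{\Gamma(m)}\int_0^\infty e^{-su}u^{m-1}\Big[\frac{\mathbb 1[u<1]}{\sqrt{|1-u|}}-a\Big]du .$$

The bracket changes sign at most twice, so $G$ takes each positive value at most twice. The bracket in

$$\Psi(\beta)-a=\frac{(\beta/2)^\nu}{\Gamma(\nu)}\int_0^\infty e^{-\beta s/2}s^{\nu-1}\big[G(s)^{-2}-a\big]ds$$

therefore also changes sign at most twice. Hence $\Psi-a$ has at most two zeros, counted with multiplicity. A minimizer is a zero of $\Psi-\min\Psi$ of multiplicity at least two, so it is unique. Since no value is taken three times and $\Psi(\infty)=\infty$, the function decreases on $(0,\beta_*)$ and increases afterwards.

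#### 4.2 Short length scales

By Proposition 3 and (A8), both $\gamma\theta^*$ and $\gamma/\theta^*$ stay bounded. Consider any sequence of thresholds with

$$\gamma^2\theta^2/2\to\beta\in[0,\infty),\qquad\theta/\gamma\to y\in(0,\infty].$$

By (A7) and (A8), the variables $(\gamma^{2m}\ell_k)^2$ are uniformly integrable under $(\pi_k)$. Theorem 2(c) and the limit law of section 2 give

$$\gamma^{4m}\Phi_\gamma(\theta)\to\mathbb E\left[\frac{\zeta^{4m}}{G(\zeta^2/\beta)^2}\cdot\frac{H_+(y\zeta)^{-2}+H_-(y\zeta)^{-2}}2\right], \tag{A16}$$

where $G(\infty)=H_\pm(\infty)=1$.

Since $H_++H_-=2$, convexity shows that the second factor is at least one. Weighting the law of $\zeta^2$ by $\zeta^{4m}$ gives the law of $Q$. The limit is thus at least $\Psi(\beta)\,\mathbb E\zeta^{4m}$, with equality when $y=\infty$.

The choice $\theta=\sqrt{2\beta_*}/\gamma$ attains $\Psi(\beta_*)\,\mathbb E\zeta^{4m}$. By Proposition 3 and the uniqueness of $\beta_*$, every subsequential limit of $\gamma^2\theta^{*2}/2$ must equal $\beta_*$. Since $\log(1/f)\sim\theta^2/2$, this is the first limit in part (a). A fixed $\theta>0$ corresponds to $\beta=0$ and $y=\infty$, which gives the second.

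#### 4.3 High dimension

In this subsection, constants do not depend on $D$. Let $Y$ have a gamma law of shape $m$, so that

$$G(s)=\mathbb E\big[(1-Y/s)^{-1/2};\,Y<s\big].$$

As $m\to\infty$, $Y/m\to1$ in probability, and its density tends to zero uniformly away from one. Therefore, locally uniformly, $G(mt)\to(1-1/t)^{-1/2}$ for $t>1$ and $G(mt)\to0$ for $0<t<1$.

Since $\nu=3m-p-\frac12$, the variable $T=Q/(\beta m)$ tends to $6/\beta$ in probability. It follows that $\Psi(\beta)\to\infty$ for $\beta>6$.

Let $0<\beta<6$. On $\{T\ge1\}$ we have $G(mT)\ge\Pr(Y<m)\ge c$, so this event contributes $1-\beta/6+o(1)$ to $\Psi(\beta)$. On $\{T<1\}$, put $I(t)=t-1-\log t$ and use

$$G(mT)\ge\frac{(mT)^me^{-mT}}{\Gamma(m+1)}\ge cm^{-1/2}e^{-mI(T)} .$$

The variable $Z=Q/(2\nu)$ has density at most $C\sqrt\nu\,z^{-1}e^{-\nu I(z)}$. For some fixed $a<1$ and all large $m$, we have $Z\le aT$. On $\{T<1\}$ this gives $Z<a$ and $I(T)\le I(Z)$. The contribution of this event is at most

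$$Cm^{3/2}\int_0^az^{-1}e^{-(d/2)I(z)}dz\to0 .$$

Hence $\Psi(\beta)\to1-\beta/6$ for $\beta<6$, and so $\Psi(\beta_*)\to0$.

For any $0<\beta_1<\beta_2<6<\beta_3$, we eventually have $\Psi(\beta_2)<\min(\Psi(\beta_1),\Psi(\beta_3))$. The monotonicity established in section 4.1 forces $\beta_1<\beta_*<\beta_3$. This proves part (b).

#### 4.4 Long length scales

Fix $\gamma$ and let $P\to\infty$. By Proposition 3 and (A8), $\theta^*$ stays in a compact subset of $(0,\infty)$, and its limit points minimize $\Phi_\gamma$. It remains to locate these minimizers as $\gamma\to\infty$. In the rest of this subsection, constants depend only on $D$ and $p$.

Use (A6), the power series of $I_\omega$, and the bound $I_\omega(x)\le(x/2)^\omega e^x/\Gamma(\omega+1)$. They give

$$\pi_k\le\eta_k\gamma^{-2k},\qquad\pi_k\sim\eta_k\gamma^{-2k},\qquad\eta_k=\frac{N(D,k)\,\Gamma(D/2)}{2^k\,\Gamma(k+D/2)} .$$

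We split $\Phi_\gamma$ by frequency as $\theta\to0$ and $\gamma\to\infty$.

- **$k=0$.** The hypergeometric series defining $V_0$ has positive coefficients, so $V_0,V_0'>0$ on $(0,\pi/2]$. By (A1), $\ell_0$ is strictly increasing in $\theta$, and
$$\ell_0(\theta)^2=\ell_0(0)^2+(A_1+o(1))\theta,\qquad A_1=\frac{4V_0'(\pi/2)\,\mathbb ER^{-1}}{V_0(\pi/2)^5}.$$
- **$1\le k\le p+1$.** Here $V_k$ is Lipschitz and $V_k(\pi/2)\ne0$. These terms differ from their values at $\theta=0$ by $O(\theta/\gamma^2)$.
- **$k=p+2$.** Here $V_k=\kappa(\bar k\sin\alpha)^m\cos\alpha$. By (A5), this term equals
$$(A_2+o(1))\,\gamma^{-2(p+2)}\theta^{-4},\qquad A_2=\frac{\eta_{p+2}}{\kappa^4(\mathbb ER^{-2})^2}.$$
- **$k>p+2$.** By Theorem 2(a) and $\sum\eta_k\bar k^{4m}<\infty$, these terms total $O(\gamma^{-2(p+3)}\theta^{-4})$.

Thus, for numbers $B_\gamma\to\ell_0(0)^2$ that do not depend on $\theta$,

$$\Phi_\gamma(\theta)=B_\gamma+(1+o(1))\big(A_1\theta+A_2\gamma^{-2(p+2)}\theta^{-4}\big).$$

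In particular, $\limsup\min\Phi_\gamma\le\ell_0(0)^2$. Since $\Phi_\gamma\ge\pi_0\ell_0^2$, $\pi_0\to1$ and $\ell_0$ is strictly increasing, the minimizers tend to zero. The expansion applies to them, and they are asymptotic to $(4A_2/A_1)^{1/5}\gamma^{-2(p+2)/5}$. As $\frac12-f\sim\theta/\sqrt{2\pi}$, part (c) holds with

$$b=(2\pi)^{-1/2}(4A_2/A_1)^{1/5}. \tag{A17}$$

For $D=3$ and $p=1$, we have $V_0=\kappa\sin^{5/2}\alpha/\cos^4(\alpha/2)$. Hence $V_0(\pi/2)=4\kappa$ and $V_0'(\pi/2)=8\kappa$. Also $\eta_3=1/15$, $\mathbb ER^{-1}=4/(3\sqrt{2\pi})$ and $\mathbb ER^{-2}=1/3$. These values give $b^5=72/(5\pi^2)$. ∎

### 5 Populations with two thresholds

We prove Theorem 4. Let $\theta_\gamma=\sqrt{2\beta_*}/\gamma$ and fix $t\in(0,1)$. Assign the thresholds $1$ and $\theta_\gamma$ in the proportion

$$t\,e^{1/2}\;:\;(1-t)\,e^{\theta_\gamma^2/2}.$$

The kernel is the corresponding mixture. By (3), its eigenvalues are proportional to $\bar k^{-2m}q_k$, where

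$$q_k=t\,q_k(1)+(1-t)\,q_k(\theta_\gamma).$$

Theorem 2 gives $q_k\asymp1$ and $|q_k-1|\le C/(\gamma\bar k)$, with constants depending on $t$. Together with (A7), this shows that $\ell_k=\bar k^{2m}/q_k$ satisfies (A9) with $\tau=1/\gamma$. The first assertion of Proposition 3 therefore applies to the mixture, with the same $U_P$.

Arguing as for (A16), the error of the mixture divided by $\mathrm{Error}(\theta^*)$ tends to $\Psi_t/\Psi_0$, where

$$\Psi_t=\mathbb E\big[(t+(1-t)G_*)^{-2}\big],\qquad G_*=G(Q/\beta_*).$$

The integrand is convex in $t$. By monotone convergence,

$$\lim_{t\downarrow0}\frac{\Psi_t-\Psi_0}t=2\,\mathbb EG_*^{-2}-2\,\mathbb EG_*^{-3}.$$

The first expectation is finite. The second is infinite, because $G(s)\asymp s^m$ near zero and $\nu<3m$. Hence $\Psi_t<\Psi_0$ for all sufficiently small $t>0$. ∎
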